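\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Universality of Bifurcations in Leaky ReLU Networks]{Universality of Bifurcations in the Optimization Landscape of Shallow Networks with Tunable Leaky ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which bifurcations can occur when the leaky parameter $\alpha$ varies in the two-layer teacher--student loss with Gaussian inputs, identity teacher and equal widths $k$. Up to arbitrarily small perturbation, all of them do. Every one-parameter family of functions invariant under a finite group appears, for every sufficiently large $k$, as an equivariant reduction of this loss over any prescribed compact interval in $(0,2)$. These diagrams consist of saddles, but local minima bifurcate as well. In every subinterval of the engineering regime $(0,1)$, for a set of widths of positive lower density, a spurious local minimum of bounded loss is created or destroyed in a fold. Finally, every finite group is the full isotropy group of a critical point with pairwise distinct neurons.
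\end{abstract}
\maketitle

\noindent\textbf{Mathematics Subject Classification:} 68T07, 37G40, 58E09, 58K05.

\medskip
\noindent\textbf{Key Words and Phrases:} Neural Networks; Leaky ReLU; Equivariant Bifurcation; Universality; Spurious Minima.

\section{Introduction}
The two-layer network with an orthonormal teacher is a standard test case for nonconvex training. Safran and Shamir \cite{SS} showed that it has spurious local minima. Arjevani and Field expanded symmetric families of these minima in powers of $k^{-1/2}$, used the leak to join them to a linear network, and studied their bifurcations with the width as a real parameter \cite{AF1,AF2,AF3}. Huang, Loureiro and Sarao Mannelli \cite{HLS} organize the numerically observed minima by the number of reversed neurons, and \cite{LLWW} classifies the stationary points for two ReLU neurons.

Liu \cite{Liu} asked how the landscape changes with the leak and which symmetries the bifurcating branches have. The analysis there is carried out at the teacher. It involves four representations of $S_k$ and finds no critical number in $(0,1)$, which is read as evidence that the landscape has no topological transition in that regime. These works suggest that the bifurcations of the model might be described by a short list, valid at all widths. We prove that no such list exists.

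\medskip
Let $\sigma_\alpha(a)=\max\{(1-\alpha)a,a\}$. For a matrix $u\in V:=\R^{k\times k}$ with rows $u_i$, put
\[
\mathcal F_\alpha(u)=\frac12\,\mathbb E_{x\sim\mathcal N(0,\Id)}\Big(\sum_{i}\sigma_\alpha(u_i\cdot x)-\sum_{j=1}^k\sigma_\alpha(x_j)\Big)^2 .
\]
The group $G=S_k\times S_k$ permutes rows and columns and preserves $\mathcal F_\alpha$. We study the equation $\nabla\mathcal F_\alpha(u)=0$ on $\Omega=\{u:u_i\ne0\text{ for all }i\}$. Our results are stated in Theorems \ref{thm:main}, \ref{thm:min} and \ref{thm:iso}.
\begin{itemize}
\item \emph{Let $H$ be a finite group and $g(z,\alpha)$ any smooth $H$-invariant family on a ball in a representation of $H$, with $\alpha$ in a compact subinterval of $(0,2)$. For every large $k$, the bifurcation diagram of an arbitrarily close approximation of $g$ is part of the bifurcation diagram of $\mathcal F_\alpha$, with the same symmetry and the same parameter $\alpha$.}
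\item \emph{In every subinterval of $(0,2)$, for a positive proportion of all widths, a strict spurious local minimum collides with a saddle of index one.}
\item \emph{Every finite group, including the trivial group, is the isotropy group of a critical point with $k$ distinct neurons.}
\end{itemize}

The first result is in the tradition of Mn\"ev's universality theorem \cite{Mn} and of realization theorems on center manifolds \cite{Pol}. In those theorems one chooses a configuration or an equation to suit the target. Here the teacher, the data and the architecture are fixed, and only the width grows. It also differs from \cite{Cz}, where patterns are found in slices of the loss of deep networks: a critical point of a slice need not be a critical point of the loss.

The freedom in our proof comes from breaking symmetry. We divide the input coordinates into classes and use the class sizes as control parameters. They suffice to prescribe the cubic Taylor polynomial at a highly degenerate critical point, which we call the organizing center. The familiar device of encoding a computation by quadratic equations then turns cubic polynomials into arbitrary ones. Treating $k^{-1/2}$ as a smooth parameter on a fixed-point space is an idea from \cite{AF1}. Passing from a narrow network to a wide one by splitting a neuron goes back to \cite{FA}; see \cite{SYS} for the present loss.

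\medskip
Section \ref{sec:frame} reduces the loss to a constrained quartic. Section \ref{sec:hess} studies the Hessian at the organizing center. The theorems are proved in Section \ref{sec:bif} and illustrated in Section \ref{sec:ex}. Two expansions are derived in Appendices \ref{app:A} and \ref{app:B}.

\section{Mathematical Framework}\label{sec:frame}
\subsection{Loss Function and Its Derivatives}
We allow $u$ to have any number of rows. Write $a_i=|u_i|$, $\theta_i=u_i/a_i=(\theta_{ij})_j$ and $t_{il}=\theta_i\cdot\theta_l$. Throughout,
\[
K(t)=\sqrt{1-t^2}+t\arcsin t,\qquad c=\frac\pi2-1,\qquad \kappa=\frac{\pi(2-\alpha)^2}{2\alpha^2},\qquad \eta=k^{-1/2}.
\]
The map $\alpha\mapsto\kappa$ is a diffeomorphism from $(0,2)$ to $(0,\infty)$. We have $\sigma_\alpha(a)=(1-\frac\alpha2)a+\frac{|\alpha|}2|a|$, and $\mathbb E|\theta_i\cdot x||\theta_l\cdot x|=\frac2\pi K(t_{il})$ by the arc-cosine formula \cite{CS}. Odd and even functions are orthogonal, so $\mathcal F_\alpha=\frac{\alpha^2}{2\pi}L_\kappa$ for $\alpha\neq0$, where
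\begin{equation}\label{eq:L}
L_\kappa(u)=\frac12\sum_{i,l}a_ia_lK(t_{il})-\sum_{i,j}a_iK(\theta_{ij})+\frac{k^2+ck}2+\frac\kappa2\Big|\sum_iu_i-\one\Big|^2 .
\end{equation}
Put $b_i=\sum_la_l\sqrt{1-t_{il}^2}-\sum_j\sqrt{1-\theta_{ij}^2}$. Differentiation gives
\begin{equation}\label{eq:grad}
(\nabla L_\kappa)_{ij}=(Nu)_{ij}-\arcsin\theta_{ij}-\kappa,\qquad N_{il}=\arcsin t_{il}+\kappa+\delta_{il}\frac{b_i}{a_i},
\end{equation}
and
\begin{equation}\label{eq:hess}
\nabla^2L_\kappa[\xi]=\sum_{i,l}\xi_i^Th(\theta_i,\theta_l)\xi_l+\sum_i\frac{\xi_i^TB_i\xi_i}{a_i}+\kappa\Big|\sum_i\xi_i\Big|^2 .
\end{equation}
Here, with $t=x\cdot y$ and $P_i=\Id-\theta_i\theta_i^T$,
\begin{align*}
h(x,y)&=(\arcsin t)\,\Id+\frac{xy^T+yx^T-t(xx^T+yy^T)}{\sqrt{1-t^2}},\\
B_i&=b_iP_i+\sum_la_l\frac{P_i\theta_l\theta_l^TP_i}{\sqrt{1-t_{il}^2}}-\sum_j\frac{P_ie_je_j^TP_i}{\sqrt{1-\theta_{ij}^2}} .
\end{align*}
Each fraction extends continuously by zero to parallel vectors, so $L_\kappa$ is $C^2$ on $\Omega$ (cf.\ \cite{SYS}).

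At the teacher, \eqref{eq:hess} is at least $c\|\xi\|^2$. Thus the teacher is nondegenerate for every $\alpha\ne0$, including the two nonzero critical numbers listed in \cite{Liu}. The bifurcations below take place away from it.

\subsection{Symmetric Subspaces and Reduction}\label{sec:red}
We use Lyapunov--Schmidt reduction in the following form. Suppose $y(x)$ is a smooth family of nondegenerate critical points of $y\mapsto f(x,y)$. \emph{Eliminating} $y$ means passing to $f(x,y(x))$. Near the graph of $y(\cdot)$ this preserves the critical points and the nullity of their Hessians. A perturbation $\epsilon f_1$ moves $y(x)$ by $O(\epsilon)$ and changes the reduced function by $\epsilon f_1(x,y(x))+O(\epsilon^2)$. Symmetries are preserved, by local uniqueness. The same applies to the normal directions of a compact nondegenerate critical manifold. In finite-dimensional expansions, $O(\eta^j)$ means $\eta^j$ times a smooth function of all variables and parameters.

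Fix a compact interval $I\subset(0,2)$. Let $n\ge8$ be even, not divisible by $3$, and so large that
\[
\beta:=\arcsin\frac1{n-1}<\min_I\kappa .
\]
Set $\tau=1/(\kappa-\beta)$. Let $E=\{x\in\R^n:\sum x_i=0\}$, let $P$ be the orthogonal projection onto $E$, and call the elements of
\[
\mathcal T=E\cap\{0,1,-1\}^n
\]
\emph{types}. For a positive probability vector $p$ on $\mathcal T$, write $\av{\varphi}=\sum_sp_s\varphi(s)$.

When every $kp_s$ is an integer, we give type $s$ to $kp_s$ of the input coordinates. A network $w$ with $n$ neurons is \emph{class-constant} if
\[
w_{ij}=\sqrt k\,\omega_i(s)\quad\text{for all $j$ of type $s$},\qquad \omega:\mathcal T\to\R^n .
\]
These networks form a fixed-point space, so the gradient is tangent to them.

A \emph{splitting} of $w$ is a matrix $u\in\Omega$ with $u_i=w_i$ for $i<n$, whose rows $u_n,\dots,u_k$ are positive multiples of $w_n$ with sum $w_n$. It computes the same function as $w$. By \eqref{eq:grad}, $\nabla_{u_i}L_\kappa(u)=\nabla_{w_{\min(i,n)}}L_\kappa(w)$, so $u$ is critical exactly when $w$ is.

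Given a constant $c_0>0$, define positive numbers $a,\lambda,\varrho$ by
\[
\frac1a=(n-1)\cos\beta+\frac\pi2+\beta,\qquad \lambda^2c_0=\frac{na^2}{n-1},\qquad \varrho=\frac1{n\lambda},
\]
and consider the Stiefel manifold
\[
\mathcal M_p=\{X:\mathcal T\to E\ :\ \av X=0,\ \av{XX^T}=c_0P\}.
\]

\begin{proposition}\label{prop:red}
For small $\eta$, locally uniformly in $p$, elimination reduces $L_\kappa$ on the class-constant networks near $\lambda\mathcal M_p$ to a function on $\mathcal M_p$. The point $X$ corresponds to $\omega=\lambda X+O(\eta)$, and the reduced function is $\mathrm{const}-\frac{\lambda^4}{6a^3}f(X)$, where
\begin{equation}\label{eq:f}
f(X)=\Big\langle\sum_i\Big(\tfrac14X_i^4+\eta\varrho(1+\beta\tau)X_i^3\Big)\Big\rangle+O(\eta^2).
\end{equation}
The constant does not depend on $X$. The construction is smooth in $(\eta,\kappa,p)$ and commutes with $S_n$ acting simultaneously on neurons, types and weights.
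\end{proposition}
The proof is in Appendix \ref{app:A}.

\section{Hessian and Its Kernel at the Organizing Center}\label{sec:hess}
\subsection{General Form of the Hessian}
Extend the remainder in \eqref{eq:f} off $\mathcal M_p$ by the nearest-point projection. Introduce multipliers $\ell\in E$ and $\Lambda\in\operatorname{Sym}(E)$. Symmetric operators on $E$ are identified with symmetric $n\times n$ matrices that annihilate $\one$. The Lagrange function
\[
\mathcal L(X,\Lambda,\ell)=f(X)-\big\langle\tfrac12|X|^2+\tfrac12X^T\Lambda X+\ell\cdot X\big\rangle+\tfrac{c_0}2\tr\Lambda
\]
differs from $f$ by a constant on $\mathcal M_p$. The constraints are regular, so critical points of $\mathcal L$ and of $f|_{\mathcal M_p}$ correspond, with equal nullity.

The organizing center is the point
\[
o:\qquad X(s)=s,\quad\Lambda=0,\quad\ell=0 .
\]
Since $s_i^3=s_i$, it is critical at $\eta=0$ whenever $\av s=0$ and $\av{ss^T}=c_0P$.

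Let $A$ be the support of $s$. Put $\ell(A)=\sum_{i\in A}\ell_i$ and $\gamma=(|A|-2n/3)^{-1}$, which is finite because $3\nmid n$. Let $d_i=(3s_i^2-1)^{-1}$. Thus $d_i=\frac12$ on $A$, $d_i=-1$ off $A$, and $\sum d_i=3/(2\gamma)$. The operator $P(3\diag(s)^2-\Id)P$ is invertible on $E$, with inverse
\begin{equation}\label{eq:Pi}
\Pi_s=\diag(d)-\tfrac{2\gamma}3dd^T .
\end{equation}
For $x,\ell\in E$ we have $(\Pi_s\ell)_i=d_i(\ell_i-\gamma\ell(A))$ and
\begin{equation}\label{eq:bil}
x^T\Pi_s\ell=-x\cdot\ell+\tfrac32\sum_{i\in A}x_i\ell_i-\tfrac32\gamma\,x(A)\ell(A).
\end{equation}
At $\eta=0$, eliminating $\delta X(s)=\Pi_s(\Lambda s+\ell)$ from the Hessian of $\mathcal L$ at $o$ leaves the form
\begin{equation}\label{eq:schur}
-\big\langle(\Lambda s+\ell)^T\Pi_s(\Lambda s+\ell)\big\rangle .
\end{equation}

For $y\in E$, let $\hat y$ be the vector with $\delta X(s)=\Pi_sy$, $\Lambda=0$ and $\ell=y$. For any $p$ for which $o$ lies in the domain of $\mathcal L$,
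\begin{multline}\label{eq:taylor}
\mathcal L(o+\hat y)-\mathcal L(o)=\big\langle-s\cdot y-\tfrac12y^T\Pi_sy+C_s(y)+\eta\varrho(1+\beta\tau)R_s(y)\big\rangle\\
+O(|y|^4+\eta|y|^2+\eta^2),
\end{multline}
where
\begin{align*}
C_s(y)&=\sum_is_i(\Pi_sy)_i^3=\tfrac18\sum_is_i\big(y_i-\gamma y(A)\big)^3,\\
R_s(y)&=3\sum_is_i^2(\Pi_sy)_i=-n\gamma\,y(A).
\end{align*}
By \eqref{eq:Pi}, $\sum_i(\Pi_s)_{ii}y_i=\frac{3+\gamma}2y(A)$. Hence
\begin{equation}\label{eq:R}
R_s(y)=-2n\sum_i(\Pi_s)_{ii}y_i+3n\sum_is_i^2y_i .
\end{equation}

\subsection{Prescribing the Taylor Coefficients}
The displayed coefficients in \eqref{eq:taylor} are linear in $p$. We first find weights for which they all vanish, and then show how to change them.

\begin{lemma}\label{lem:base}
There is a positive probability vector $p^0$, invariant under $S_n$ and under $s\mapsto-s$, such that $\av{\Pi_s}=0$ and the form $\Lambda\mapsto\av{(\Lambda s)^T\Pi_s\Lambda s}$ is positive definite.
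\end{lemma}
\begin{proof}
We have $\Pi_0=-P$, and $\Pi_s=P/2$ if $s$ has full support. Put mass $\frac13$ at $0$ and spread mass $\frac23$ uniformly over the types of full support. This has all the properties except positivity. Add a small multiple of the uniform measure on $\mathcal T$. By Schur's lemma the mean of $\Pi_s$ is now a small multiple of $P$. Cancel it by adjusting the mass at $0$, and normalize.
\end{proof}

From now on $c_0$ is defined by $\sum_sp^0_s\,ss^T=c_0P$. By symmetry, the $p^0$-means of $s$, $C_s$, $R_s$ and $(\Lambda s)^T\Pi_s\ell$ are zero. Call a signed measure $\nu$ on $\mathcal T$ \emph{neutral} if it annihilates $1$, $s$, $ss^T$ and all the functions $(\Lambda s)^T\Pi_s\ell$.

\begin{lemma}\label{lem:prog}
\begin{enumerate}
\item[a)] For each $q\in\operatorname{Sym}(E)$ there is a neutral $\nu$ with $\nu(\Pi_s)=q$, $\nu(C_s)=0$ and $\nu(R_s(y))=-2n\sum_iq_{ii}y_i$.
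\item[b)] For distinct indices $i_1,\dots,i_6$ there is a neutral $\nu$ with $\nu(\Pi_s)=0$, $\nu(R_s)=0$ and $\nu(C_s(y))=(y_{i_1}-y_{i_2})(y_{i_3}-y_{i_4})(y_{i_5}-y_{i_6})$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) It suffices to obtain $\nu(1)=0$, $\nu(ss^T)=0$ and $\nu(\Pi_s)=q$. Symmetrizing under $s\mapsto-s$ then kills the odd functions, and \eqref{eq:R} gives $\nu(R_s)$. By duality, we must show that a relation
\[
\lambda_0+s^T\Lambda s+\tr(Q\Pi_s)=0\quad(s\in\mathcal T),\qquad\Lambda,Q\in\operatorname{Sym}(E),
\]
forces $Q=0$.

In such a relation $s^T\Lambda s$ depends only on $A$. Supports of size four give $\Lambda_{ij}+\Lambda_{lm}=\Lambda_{il}+\Lambda_{jm}$ for distinct indices. Hence $\Lambda_{ij}=x_i+x_j$ for $i\ne j$ and some $x\in\R^n$, and so $s^T\Lambda s=\sum_{i\in A}(\Lambda_{ii}-2x_i)$. Also,
\[
\tr(Q\Pi_s)=-\tr Q+\tfrac32\sum_{i\in A}Q_{ii}-\tfrac32\gamma\,\one_A^TQ\one_A ,
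\]
and $s=0$ gives $\lambda_0=\tr Q$. The relation therefore reads
\[
\one_A^TQ\one_A=(|A|-2n/3)\,v(A)\qquad\text{for all $A$ of even size},
\]
with some $v\in\R^n$. Both sides have degree at most two in $\one_A$. For $n\ge5$ the Walsh characters of degree at most two are orthogonal on the even sets, so the identity holds for all $A$. Thus $Q_{ii}=(1-2n/3)v_i$ and $2Q_{ij}=v_i+v_j$ for $i\neq j$. Now $Q\one=0$ becomes $nv_i=3\sum_jv_j$ for every $i$. Since $n\ne0$, summing over $i$ gives $\sum_jv_j=0$. Hence $v=0$ and $Q=0$.

b) We may take the indices to be $1,\dots,6$. Fix $s'=0$ or $s'=e_7-e_8$. Give weight $\epsilon(-1)^{i+j}$ to the type
\[
\epsilon(e_1-e_2)+e_i-e_j+s',\qquad\epsilon=\pm1,\quad i\in\{3,4\},\quad j\in\{5,6\}.
\]
These eight types have the same $\gamma$. The sum over $\epsilon$ kills every function of the support, in particular $1$, $\Pi_s$ and $R_s$. What it leaves of $s$ and $ss^T$ is a function of $i$ plus a function of $j$, and this is killed by the sum over $i,j$.

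In $C_s$ only the term quadratic in $y(A)$ survives, and it gives
\[
\tfrac32\gamma^2(y_1-y_2)(y_3-y_4)(y_5-y_6).
\]
In $(\Lambda s)^T\Pi_s\ell$ only the last term of \eqref{eq:bil} survives. It gives $\gamma$ times a bilinear form in $(\Lambda,\ell)$ that does not depend on $s'$. Divide each of the two measures by its own $\gamma$ and subtract. The result is neutral. Its cubic term is a nonzero multiple of the required one, because the two values of $\gamma$ differ.
\end{proof}

\subsection{Transverse Directions}
The next lemma shows that restricting to class-constant networks loses no nearby critical points.

\begin{lemma}\label{lem:trans}
Let $w$ be class-constant critical points with $\alpha\in I$ and $\omega(s)\to\lambda s$ as $k\to\infty$. Let $u$ be the splitting of $w$ with $u_n=\dots=u_k$. For large $k$, the nullity of $\nabla^2L_\kappa(u)$ equals $k-n$ plus the nullity within the class-constant networks. Moreover, every critical point near $u$, at nearby $\alpha$, is a splitting of a class-constant network.
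\end{lemma}
\begin{proof}
The Hessian commutes with permutations of the last $k-n+1$ rows and with permutations of columns of equal type. It therefore preserves the following summands of $V$:
\begin{itemize}
\item[(1)] class-constant variations with $\xi_n=\dots=\xi_k$;
\item[(2)] for each $s$, variations with $\xi_n=\dots=\xi_k$ that are supported on the columns of type $s$ and have zero row sums;
\item[(3)] variations supported on the last $k-n+1$ rows, with $\sum_i\xi_i=0$.
\end{itemize}
For the narrow network, $|w_i|\sim ka$, $t_{il}\to-\sin\beta$ for $i\ne l$, and
\[
b_i/|w_i|\to(n-1)\cos\beta-1/a=-\pi/2-\beta .
\]

On (3), formula \eqref{eq:hess} reduces to $\sum_i\xi_i^TB_n\xi_i/|u_i|$. The second term of $B_n/|w_n|$ has norm at most $\frac n{(n-1)\cos\beta}+o(1)<\frac\pi2$, and the third term is negative semidefinite. So $B_n$ is negative definite on $\theta_n^\perp$, and $B_n\theta_n=0$. The kernel in (3) is therefore the $(k-n)$-dimensional tangent space to the splittings of $w$.

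For (2) we work in the narrow network. The quantities $N$ and $|w_i|$ are invariant under column permutations, so their derivatives in these directions vanish. Put $N'=N-\diag(1/|w_i|)$ and $\zeta=\eta^4\lambda^2/(6a^3)$. By \eqref{eq:grad}, the Hessian acts on each column of type $s$ by
\[
M_s=N'-3\zeta\big(\diag(s)^2+o(1)\big),\qquad N'\to(\kappa-\beta)\one\one^T .
\]
The critical point equation for a column of type $s'$ is
\[
N'\omega(s')=\eta\kappa\one+\lambda\zeta(s'+o(1)).
\]
Subtracting the equation for type $0$ gives
\[
\zeta^{-1}M_s\,\frac{\omega(s')-\omega(0)}\lambda\to(\Id-3\diag(s)^2)s',\qquad M_s\one\to n(\kappa-\beta)\one .
\]
As $s'$ varies, these limits span $\R^n$, because $P(3\diag(s)^2-\Id)P$ is invertible on $E$. Hence $M_s$ is invertible for large $k$. This proves the claim about nullity.

Let $V'$ be the sum of the spaces (2) and the nondegenerate part of (3). By the implicit function theorem, the zero set of the $V'$-component of $\nabla L_\kappa$ is, near $(u,\alpha)$, a $C^1$ manifold of codimension $\dim V'$. The splittings of class-constant networks form a manifold of the same codimension. They lie in this zero set, since their gradients lie in (1). So the two manifolds coincide locally.
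\end{proof}

\section{Critical Sets and Bifurcation Results}\label{sec:bif}
\subsection{Every Equivariant Bifurcation Occurs}
\begin{theorem}\label{thm:main}
Let $H$ be a finite group, $B$ the closed unit ball of a finite-dimensional orthogonal representation $Z$ of $H$, and $I\subset(0,2)$ a compact interval. Let $g:B\times I\to\R$ be smooth and $H$-invariant, and let $r\ge2$ and $\varepsilon>0$. Then there is an integer $n$ such that, for every sufficiently large $k$, one can find
\begin{itemize}
\item an embedding of $H$ in $S_k\times S_k$,
\item a smooth family of $H$-equivariant embeddings $\iota_\alpha:B\to\Omega$, $\alpha\in I$, on whose images $u_n=\dots=u_k$,
\item a smooth $H$-invariant function $\tilde g$ with $\|\tilde g-g\|_{C^r(B\times I)}<\varepsilon$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item[i)] $\mathcal F_\alpha(\iota_\alpha(z))=F_0(\alpha)+\delta\,\tilde g(z,\alpha)$ for a function $F_0$ and a constant $\delta>0$.
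\item[ii)] $\iota_\alpha(z)$ is a critical point of $\mathcal F_\alpha$ on $\Omega$ if and only if $\nabla_z\tilde g(z,\alpha)=0$. In that case $\dim\ker\nabla^2\mathcal F_\alpha=\dim\ker\nabla_z^2\tilde g+k-n$.
\item[iii)] For $|z|<1$, the pair $(\iota_\alpha(z),\alpha)$ has a neighborhood in $\Omega\times I$ in which every critical point arises from one in ii) by redistributing length among the parallel neurons $u_n,\dots,u_k$. This does not change the function computed by the network.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a cubic polynomial that encodes $g$.}
By polynomial approximation and averaging over $H$, choose an $H$-invariant polynomial $g_0$ such that $-\alpha^2g_0(z,1/\kappa)$ is within $\varepsilon/3$ of $g$ in $C^r$. Since $\beta\to0$ as $n\to\infty$, the function $-\alpha^2g_0(z,\tau)$ is within $\varepsilon/2$ of $g$ for all large $n$. Write $g_0(z,\tau)=\Gamma\cdot(1,z,\tau)^{\otimes D}$ with an invariant tensor $\Gamma$ and $D\geq1$.

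Let $Y$ be the representation with coordinates $y=(z,\tau',\mu,T_1,T_1',\dots,T_D,T_D')$, where $\tau',\mu\in\R$ and $T_j,T_j'\in(\R\oplus Z\oplus\R)^{\otimes j}$. With $T_0=1$, put
\[
\mathcal P(y,\tau)=\Gamma\cdot T_D+\sum_{j=1}^DT_j'\cdot\big(T_j-T_{j-1}\otimes(1,z,\tau')\big)+\mu(\tau-\tau').
\]
The variables $\mu,T_j'$ are Lagrange multipliers for a triangular system in $\tau',T_j$ with invertible Jacobian. So for fixed $(z,\tau)$, the function $\mathcal P$ has a unique critical point in the remaining variables. This point is nondegenerate, and the critical value is $g_0(z,\tau)$. We can write
\[
\mathcal P=\mathcal P_1+\mathcal P_2+\mathcal P_3+\tau\mu,
\]
where $\mathcal P_j$ is an invariant form of degree $j$ on $Y$.

\smallskip
\emph{Step 2: embedding $Y$ in $E$.}
Choose a finite set $\Xi$ of nonzero functionals that spans $Y^*$, contains $\mu$, and is invariant under $H$ and under $\xi\mapsto-\xi$. Index the coordinates of $\R^n$ by $\Xi\times H\times\{1,2,3\}$ together with at least three extra indices, one of which is $n$. Choose the number of extra indices so that $n$ meets the requirements of Step 1 and Section \ref{sec:red}. Let $H$ act by $h(\xi,h',j)=(h\xi,hh',j)$ and fix the extra indices. Then $H\le S_n$.

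Send $y\in Y$ to the vector with entry $\xi(y)$ at $(\xi,h,j)$ and $0$ at the extra indices. This identifies $Y$ with a subrepresentation of $E$. A product of three functionals in $\Xi$ is the restriction of a product as in Lemma \ref{lem:prog} b). So those products span all cubic forms on $Y$.

Let $q_0$ be the orthogonal projection onto $E\cap Y^\perp$. The permutation induced by $\xi\mapsto-\xi$ commutes with $q_0$ and acts on $Y$ as $-\Id$. Hence $\sum_i(q_0)_{ii}y_i=0$ on $Y$. Let $q_1$ be the orthogonal projection onto the vectors of $E$ supported on $\{-\mu\}\times H\times\{1,2,3\}$. Then $q_1Y=0$ and $\sum_i(q_1)_{ii}y_i=-(3|H|-1)\mu$ on $Y$. Adding a suitable positive multiple of $q_1$ to $q_0$ gives an $H$-invariant $q\in\operatorname{Sym}(E)$ with
\[
\ker(q|_E)=Y,\qquad-2n\sum_iq_{ii}y_i=\frac\mu{\varrho\beta}\quad\text{on }Y .
\]

\smallskip
\emph{Step 3: choosing the class sizes.}
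By Lemma \ref{lem:prog} there are neutral measures $\nu_3,\nu_2$ such that $\nu_3(\Pi_s)=q$ and, for $y\in Y$,
\[
\nu_3(C_s(y))=\mathcal P_3(y),\qquad\nu_3(R_s(y))=\frac\mu{\varrho\beta},\qquad-\tfrac12\nu_2(y^T\Pi_sy)=\mathcal P_2(y).
\]
Since $\mathcal T$ spans $E$, there is an odd measure $\nu_1$ with $-\nu_1(s)\cdot y=\mathcal P_1(y)-\mu/\beta$ on $Y$. After averaging, all three measures are $H$-invariant.

Fix $\epsilon_0>0$ so small that $p^*=p^0+\epsilon_0\nu_3$ is positive and keeps the definiteness in Lemma \ref{lem:base}. Let $\mathcal H$ be the Hessian of $\mathcal L$ at $o$ for $p=p^*$ and $\eta=0$. By neutrality, \eqref{eq:schur} is a definite form in $\Lambda$ minus $\epsilon_0\ell^Tq\ell$. Therefore
\[
\ker\mathcal H=\{\hat y:y\in Y\}.
\]

Put $\varsigma=k^{-1/4}$, so that $\eta=\varsigma^2$. Take the weights $p^*+\epsilon_0(\varsigma\nu_2+\varsigma^2\nu_1)$, round those of the nonzero types down to multiples of $1/k$, and give the remainder to type $0$. This yields an $H$-invariant probability vector
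\[
p=p^0+\epsilon_0(\nu_3+\varsigma\nu_2+\varsigma^2\nu_1)+O(\varsigma^4),\qquad kp_s\in\mathbb N,
\]
which does not depend on $\alpha$. Label the inputs by $(s,j)$ with $1\le j\le kp_s$. Let $H$ act on them by $h(s,j)=(hs,j)$, and on the neurons through $S_{n-1}\le S_k$. This embeds $H$ in $G$.

\smallskip
\emph{Step 4: rescaling.}
The type $0$ component of $\hat y$ is $-y$. So $W=\{(\delta X,\Lambda,\ell):\delta X(0)\perp Y\}$ is an invariant complement of $\ker\mathcal H$, and $\mathcal H$ is nondegenerate on it. We claim that for $y\in Y$ and $v\in W$,
\begin{equation}\label{eq:limit}
\varsigma^{-3}\big(\mathcal L(o+\varsigma\hat y+\varsigma^{3/2}v)-\mathcal L(o)\big)\longrightarrow\epsilon_0\mathcal P(y,\tau)+\tfrac12\mathcal H[v]
\end{equation}
as $k\to\infty$, with all derivatives in $(y,v,\tau)$, uniformly on compact sets.

For $v=0$, insert $p$ into \eqref{eq:taylor}. The terms of order below $\varsigma^3$ vanish, and the coefficient of $\epsilon_0\varsigma^3$ is
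\[
(\mathcal P_1-\mu/\beta)+\mathcal P_2+\mathcal P_3+(1+\beta\tau)\mu/\beta=\mathcal P .
\]
By neutrality, the gradient of $\mathcal L$ at $o$ is $O(\varsigma^2)$. Its Hessian there is $\mathcal H+O(\varsigma)$, and $\mathcal H\hat y=0$. So every Taylor term containing $v$, other than $\frac12\varsigma^3\mathcal H[v]$, is $O(\varsigma^{7/2})$. This proves \eqref{eq:limit}.

By Step 1, all variables except $z$ can be eliminated from the limit, leaving $\epsilon_0g_0(z,\tau)$. For large $k$ the same holds for the left side of \eqref{eq:limit}, over the compact set $B\times I$. The result is $\epsilon_0g_k(z,\tau)$, where $g_k$ is $H$-invariant and $g_k\to g_0$ in $C^r$. Set $\tilde g=-\alpha^2g_k$.

The coordinate $z$ depends only on $X(0)$. Hence $\Lambda$ and $\ell$ are among the eliminated directions, and the resulting point $X(z,\alpha)$ lies in $\mathcal M_p$. It determines $z$, and $X(z,\alpha)(s)\to s$ uniformly. Let $\iota_\alpha(z)$ be the equal splitting of the network that Proposition \ref{prop:red} assigns to $X(z,\alpha)$. Then i) holds with $\delta=\epsilon_0\lambda^4k^{-3/4}/(12\pi a^3)$. Each reduction preserves critical points locally, together with their nullity. So ii) and iii) follow from Lemma \ref{lem:trans}.
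\end{proof}

\subsection{Bifurcation of Spurious Minima}\label{sec:min}
The critical points in Theorem \ref{thm:main} are saddles, and their loss is of order $k^2$. We now show that the leak also changes the set of attractors of gradient flow, at bounded loss.

\begin{theorem}\label{thm:min}
There is an absolute constant $C>0$ with the following property. Let $0<\alpha_1<\alpha_2<2$. For a set of widths $k$ of lower density at least
\[
\min\big\{1,\ C\big(\kappa(\alpha_2)^{-1}-\kappa(\alpha_1)^{-1}\big)\big\}>0,
\]
the family $\mathcal F_\alpha$ has a nondegenerate fold at some $\alpha\in(\alpha_1,\alpha_2)$, in which a strict spurious local minimum meets a saddle of index one. The loss at the fold is bounded independently of $k$.
\end{theorem}

We work near a diagonal sign matrix, using the two-block ansatz of \cite{AF1,HLS}. Let $\epsilon\in\{\pm1\}^k$ have $m=\rho k$ negative entries, and write $u=\diag(\epsilon)M$. Since $K$ is even,
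\[
L_\kappa(u)=L_0(M)+\tfrac{\kappa k}2|M^T\mathbf f-\mathbf e|^2,\qquad\mathbf e=\eta\one,\quad\mathbf f=\eta\epsilon .
\]
Let $U=\operatorname{span}\{\mathbf e,\mathbf f\}$, and define $\psi\in(0,\pi)$ by $\cos\psi=1-2\rho$. Choose orthonormal coordinates in $U$ with $\mathbf e=(1,0)$ and $\mathbf f=(\cos\psi,-\sin\psi)$. Put $\mathbf e'=(0,1)$ and $\mathbf f'=(\sin\psi,\cos\psi)$.

Let $\Sigma$ be the six-dimensional fixed space of the diagonal subgroup $\triangle(S_m\times S_{k-m})$. We parametrize $M\in\Sigma$ by $z\in\R^2$ and an operator $X$ on $U$, extended by zero to $\R^k$. The row lengths of $M$ are $a_i=1+\eta^2z_1+z_2\mathbf e_i'$. Its unit rows have entries $\theta_{ij}=X_{ij}$ for $j\ne i$, and $\theta_{ii}>0$. Put $A=\Id+X$ and, with the Frobenius norm,
\[
\mathcal G(A)=\tfrac14\|AA^T-\Id\|^2+\tfrac c2\|A-\Id\|^2 .
\]

\begin{lemma}\label{lem:flip}
Let $(X,z,\rho)$ range over a compact set on which $0<\rho<1$ and no row of $X$ vanishes.
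\begin{enumerate}
\item[a)] $L_0(M)$ and $M|_U$ are smooth in $(X,z,\rho,\eta)$ up to $\eta=0$, and
\[
L_0(M)=\tfrac12z_1^2+\tfrac c2z_2^2+\mathcal G(A)+O(\eta),\qquad M|_U=A|_U+O(\eta).
\]
\item[b)] If $z=O(\eta)$, then for all $\xi\in V$,
\[
\nabla^2L_0(M)[\xi]\ge\nabla^2\mathcal G(A)[\xi]-2\sum_i\xi_{ii}^2-O(\eta)\|\xi\|^2 .
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:B}.

\begin{proof}[Proof of Theorem \ref{thm:min}]
\emph{Step 1: reduction to two variables.}
Replace $X$ by the coordinates $v=M^T\mathbf f$ and $y=M^T\mathbf f'$, and treat $\vartheta=\eta^2/\kappa$ as an independent parameter. Eliminate $z$. Then eliminate $v$ using its equation $v=\mathbf e-\vartheta\nabla_vL_0$. For small $\eta,\vartheta>0$ the Hessian is positive definite in these variables. We obtain a function $\phi(y;\rho,\eta,\vartheta)$ that is smooth near $\eta=\vartheta=0$. At $\eta=\vartheta=0$,
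\begin{align*}
\phi&=\tfrac12y_1^2+\tfrac14(|y|^2-1)^2+\tfrac c2|y-\mathbf f'|^2+\tfrac c2|\mathbf e-\mathbf f|^2,\\
\partial_\vartheta\phi&=-\tfrac12|\Gamma|^2,\qquad\Gamma:=\nabla_v\mathcal G=y_1y+c(\mathbf e-\mathbf f).
\end{align*}

\smallskip
\emph{Step 2: a fold of the limit.}
For $\mu\in(c-1,0)\subset(-\frac12,0)$ and $x=\cos^2\psi$, put
\[
y(\mu)=\Big(\frac{c\sin\psi}{1+\mu},\frac{c\cos\psi}\mu\Big),\qquad F(\mu,x)=\frac{c^2(1-x)}{(1+\mu)^2}+\frac{c^2x}{\mu^2}-(1+\mu-c).
\]
Then $\nabla\phi(y(\mu))=F(\mu,x)\,y(\mu)$. We have $F_{\mu\mu}>0$ and $F_x>0$. For $x>0$, $F$ is positive near both ends of the interval. It is positive everywhere when $x=1$. It takes negative values when $x$ is small, because $c^2+c<1$. So $F=F_\mu=0$ at some $(\mu,x_0)$ with $0<x_0<1$. Take $\cos\psi=\sqrt{x_0}$, that is, $\rho=\rho_0:=(1-\sqrt{x_0})/2$.

At this point $y_1>0>y_2$ and $|y|^2=1+\mu-c$. The Hessian of $\phi$ is $\diag(1+\mu,\mu)+2yy^T$. Its first diagonal entry is positive, and it annihilates
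\[
\zeta=\partial_\mu y=\big(-y_1/(1+\mu),\,-y_2/\mu\big).
\]
Also $y\cdot\zeta=\frac12$, since $F_\mu=0$. Differentiating $\nabla\phi=Fy$ gives
\[
\partial_\zeta^3\phi=\tfrac12F_{\mu\mu}\ne0,\qquad\partial_\zeta\partial_\rho\phi=\tfrac12F_x\,\partial_\rho x\ne0 .
\]
This is a nondegenerate fold between a minimum and a saddle.

Lemma \ref{lem:flip} applies near it. Indeed, the rows of $X$ are nonzero multiples of $X^T(\mathbf e\pm\mathbf f)$. The first coordinates of these two vectors are $y_1\sin\psi>0$ and $(y_1-\sin\psi)\sin\psi-(1-\cos\psi)^2<0$.

Both entries of $\Gamma=\big(y_1^2+c(1-\cos\psi),\ y_1(y_2+1+\mu)\big)$ are positive, because $y_2^2\le1+\mu-c<(1+\mu)^2$. Both entries of
\[
\partial_\zeta\Gamma=\Big(-\frac{2y_1^2}{1+\mu},\ -y_1y_2\Big(\frac1{1+\mu}+\frac1\mu\Big)\Big)
\]
are negative. Hence $\partial_\zeta\partial_\vartheta\phi\ne0$. The fold therefore persists along a smooth surface $\rho=\rho^*(\eta,\vartheta)$ with $\rho_3:=\partial_\vartheta\rho^*(0,0)\ne0$. At width $k$, a nondegenerate fold in $\alpha$ occurs in $\Sigma$ whenever
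\begin{equation}\label{eq:integer}
k\rho^*(\eta,\eta^2/\kappa)=\rho_0k+\rho_1\sqrt k+\rho_2+\rho_3/\kappa+O(\eta)
\end{equation}
is an integer $m$. Here $\rho_1,\rho_2$ are constants.

\smallskip
\emph{Step 3: equidistribution.}
We claim that $\rho_0$ is irrational. Otherwise $x_0$ is rational, and the polynomial
\[
Q(\mu,t)=t^2\big((1-x_0)\mu^2+x_0(1+\mu)^2\big)+t\mu^2(1+\mu)^2-\mu^2(1+\mu)^3
\]
has rational coefficients. At $t=c$ it equals $\mu^2(1+\mu)^2F$ and so has a multiple root. Since $c$ is transcendental, Gauss's lemma gives a repeated factor of $Q$ in $\mathbb Q[\mu,t]$. This factor must involve $t$, since the three coefficients of $Q$ as a polynomial in $t$ are coprime. But the discriminant in $t$ is positive for $\mu>0$, a contradiction.

A sequence whose successive differences tend to an irrational number is uniformly distributed modulo one \cite[Ch.~1, Thm.~3.3]{KN}. This applies to $\rho_0k+\rho_1\sqrt k$. So \eqref{eq:integer} passes through an integer for some $\alpha\in(\alpha_1,\alpha_2)$, for a set of widths of the stated lower density, with $C=|\rho_3|$.

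\smallskip
\emph{Step 4: stability outside $\Sigma$.}
By symmetry the Hessian at the fold preserves $\Sigma$ and $\Sigma^\perp$. We show that it is positive definite on $\Sigma^\perp$. We have $z=O(\eta)$, so Lemma \ref{lem:flip} b) applies, and
\begin{equation}\label{eq:G2}
\nabla^2\mathcal G(A)[\xi]=\tfrac12\|\xi A^T+A\xi^T\|^2+\|A^T\xi\|^2+(c-1)\|\xi\|^2 .
\end{equation}
Write $\xi\in\Sigma^\perp$ in blocks for $\R^k=U\oplus U^\perp$. Its $(U,U)$ block is zero. Its $(U^\perp,U^\perp)$ block $\xi^\circ$ contributes
\[
\tfrac12\|\xi^\circ+\xi^{\circ T}\|^2+c\|\xi^\circ\|^2\ge2\sum_i(\xi^\circ_{ii})^2+c\|\xi^\circ\|^2 .
\]
Unit vectors in $U$ have entries $O(\eta)$, so $\sum_i\xi_{ii}^2=\sum_i(\xi^\circ_{ii})^2+O(\eta)\|\xi\|^2$. This absorbs the negative term in Lemma \ref{lem:flip} b).

The two mixed blocks, together with the $\kappa$ term, contribute $k-2$ copies of the following form on $U\times U$:
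\[
|\xi'+A\xi''|^2+|A^T\xi'|^2+(c-1)|\xi'|^2+c|\xi''|^2+\kappa k(\mathbf f\cdot\xi')^2 .
\]
Since $\kappa k\to\infty$, this form is uniformly positive definite for large $k$ provided its limit is positive definite on the hyperplane $\xi'=t\mathbf f'$. There the limit is at least
\[
(t+y\cdot\xi'')^2+\mu t^2+c|\xi''|^2 .
\]
The minimum over $\xi''$ is $\big(\mu+\frac c{1+\mu}\big)t^2$, and the coefficient is positive because $c>\frac14$.

No neuron is parallel to another neuron or to a teacher, so the loss is smooth near the fold. Thus the fold is nondegenerate in $V$, and its two branches have indices zero and one. The value of $L_\kappa$ there tends to the limiting value of $\phi$, which is positive. So the minimum is spurious and its loss is bounded.
\end{proof}

\subsection{Isotropy Groups}
The points in Theorem \ref{thm:main} are also fixed by permutations within each class. A different construction realizes a given group exactly.

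\begin{theorem}\label{thm:iso}
For every finite group $H$ there are infinitely many $k$ such that, for each $\alpha\ne0$, the loss $\mathcal F_\alpha$ has a critical point in $\Omega$ with pairwise distinct neurons and isotropy group isomorphic to $H$.
\end{theorem}
\begin{proof}
Kantor \cite{Kan} proved that for each prime power $q>3$ and all large $d$ there is a symmetric design with the parameters of $PG(d,q)$ whose full automorphism group is $H$. Let $A$ be its $k\times k$ incidence matrix and $J=\one\one^T$. Then $AJ=JA=bJ$ and $AA^T=(b-b')\Id+b'J$ for some integers $b>b'$.

At a nonzero point of the plane $\operatorname{span}\{A,J\}$, the matrix $N$ in \eqref{eq:grad} lies in $\operatorname{span}\{\Id,J\}$, and $(\arcsin\theta_{ij})$ lies in the plane. So the gradient is tangent to the plane. The loss is coercive and attains its minimum on the plane.

On the line $\R J$ the network is a single neuron, and minimizing \eqref{eq:L} over its length gives $L_\kappa\ge(\frac12-\frac1\pi K(\eta)^2)k^2$. The plane also contains the orthogonal matrix $(A-\frac bkJ)/\sqrt{b-b'}+\frac1kJ$. Its columns sum to one and $K\ge1$, so $L_\kappa\le ck$ there. For large $k$ the minimizer therefore lies outside $\R J$. It is a critical point with distinct rows, and its isotropy group is that of $A$.
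\end{proof}

\section{Examples}\label{sec:ex}
Fix $\alpha_0\in(0,1)$ and apply Theorem \ref{thm:main} with $r=3$ and small $\varepsilon$.

\smallskip
\noindent\textbf{Any irreducible representation.}
Let $Z$ be a nontrivial irreducible representation of $H$, and let $g=\frac12(\alpha_0-\alpha)|z|^2$. By invariance, $z=0$ is critical for $\tilde g$ and the Hessian there is scalar. This scalar crosses zero transversally near $\alpha_0$. In the notation of \cite{Liu}, the bifurcation invariant of the reduced family is $(H)-\deg_Z$. In particular, every nontrivial Specht module of every symmetric group occurs as a critical eigenspace of such a reduction, arbitrarily close to any prescribed leak and at all large widths.

\smallskip
\noindent\textbf{Closed loops.}
Let $H$ be trivial and $g=z^3/3+((\alpha-\alpha_0)^2-t^2)z$ with small $t>0$. The critical set of $\tilde g$ is a small circle with two folds. So every subinterval of $(0,1)$ carries a closed loop of critical networks at all large widths. In particular, the bifurcation values become dense in $(0,1)$ as $k\to\infty$.

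\section{Future Work}
Our proof gives no useful bound on the width needed for a given diagram, and it uses saddles of large loss. It would be interesting to know whether universality persists at bounded loss. One may also ask whether it holds for local minima when the teacher is an arbitrary invertible matrix.

\appendix
\section{Reduction to the Constrained Quartic}\label{app:A}
\begin{proof}[Proof of Proposition \ref{prop:red}]
Let $\|\cdot\|$ be the norm of $L^2(p)$. Then $|w_i|=k\|\omega_i\|$ and $\theta_{ij}=\eta\omega_i(s)/\|\omega_i\|$. Since $K(t)=1+\frac{t^2}2+\frac{t^4}{24}+O(t^6)$, we have $k^{-2}L_\kappa=\mathrm{const}+\mathcal E_\eta-\eta^4\mathcal Q$, where
\begin{align*}
\mathcal E_\eta&=\frac12\sum_{i,l}\|\omega_i\|\|\omega_l\|K(t_{il})+\frac\kappa2\Big\|\sum_i\omega_i-\eta\Big\|^2-\Big(1+\frac{\eta^2}2\Big)\sum_i\|\omega_i\|,\\
\mathcal Q&=\sum_i\frac{\av{\omega_i^4}}{24\|\omega_i\|^3}+O(\eta^2).
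\end{align*}

\emph{The leading term.}
The function $D(t)=K(t)-\cos\beta+\beta t$ has $D''>0$ and a double zero at $-\sin\beta=-1/(n-1)$. In terms of it,
\begin{multline*}
\mathcal E_0=\frac{\cos\beta}2\Big(\sum_i\|\omega_i\|\Big)^2+\frac{D(1)}2\sum_i\|\omega_i\|^2-\sum_i\|\omega_i\|\\
+\frac12\sum_{i\ne l}\|\omega_i\|\|\omega_l\|D(t_{il})+\frac{\kappa-\beta}2\Big\|\sum_i\omega_i\Big\|^2 .
\end{multline*}
The first line is minimal when all $\|\omega_i\|=a$. So the minimizers of $\mathcal E_0$ are the regular simplices $\omega=\lambda X$, with $X$ in
\[
\mathcal S_p=\{X:\mathcal T\to E\ :\ \av{XX^T}=c_0P\}.
\]
On a variation $\xi$, the Hessian there is a positive definite form in the first variation of the Gram matrix, plus $(\kappa-\beta)\|\sigma\|^2$, where $\sigma=\sum_i\xi_i$. Its kernel is the tangent space of $\lambda\mathcal S_p$. We may therefore eliminate the normal directions.

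\smallskip
\emph{The first elimination.}
Apply it first to $\mathcal E_\eta$ alone, and call the result $\mathcal E'(X)$. The eliminated point is $\lambda X+\eta\xi+O(\eta^2)$, where $\xi$ is the normal vector that minimizes $\frac12\nabla^2\mathcal E_0[\xi]-\kappa\av\sigma$. Split $L^2(p)$ into the span of the $X_i$ and its orthogonal complement, marked $\parallel$ and $\perp$. The problem separates.

On the complement the Gram matrix does not vary, and the solution is
\[
\xi_i^\perp=\frac{\kappa}{n(\kappa-\beta)}\,1^\perp ,
\]
where $1$ is the constant function. On the span, the minimum of the Hessian for given $\sigma^\parallel$ is $(\kappa-\beta+\beta')\|\sigma^\parallel\|^2$ for some $\beta'\ge0$, by Schur's lemma for the symmetry group of the simplex. In fact $\beta'>0$, because a variation that fixes the Gram matrix has $\sigma\perp X_i$ for all $i$. Since $\|1^\parallel\|^2=|\av X|^2/c_0$, we get
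\[
\mathcal E'=\mathrm{const}+\eta^2\chi|\av X|^2+O(\eta^3),\qquad\chi=\frac{\kappa^2}{2c_0}\Big(\frac1{\kappa-\beta}-\frac1{\kappa-\beta+\beta'}\Big)>0 .
\]
For $X\in\mathcal M_p$ we have $1^\parallel=0$, and the eliminated point is
\begin{equation}\label{eq:omega}
\omega=\lambda\big(X+\eta\varrho(1+\beta\tau)\one\big)+O(\eta^2).
\end{equation}

The function $\mathcal E'$ is invariant under permutations of the $X_i$ and under the isometries of $L^2(p)$ that fix $1$. These isometries act transitively on $\mathcal M_p$, so $\mathcal E'$ is constant there. The stabilizer of a point of $\mathcal M_p$ contains a copy of $S_n$. It acts on the normal space in $\mathcal S_p$, which is identified with $E$ by $X\mapsto\av X$, with no nonzero fixed vector. Hence $\mathcal M_p$ consists of critical points of $\mathcal E'$ for every small $\eta$.

\smallskip
\emph{The second elimination.}
Now restore $-\eta^4\mathcal Q$. The eliminated point moves by $O(\eta^4)$, and the reduced function on $\mathcal S_p$ becomes $\mathcal E'-\eta^4\mathcal Q+O(\eta^8)$. Subtract the value of $\mathcal E'$ on $\mathcal M_p$ and divide by $\eta^2$. The first term is then smooth up to $\eta=0$ and has $\mathcal M_p$ as a nondegenerate critical manifold. The rest is a perturbation of size $O(\eta^2)$.

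Eliminating the directions normal to $\mathcal M_p$ therefore moves $X$ by $O(\eta^2)$. Thus \eqref{eq:omega} still holds, and $L_\kappa=\mathrm{const}-\mathcal Q(\omega)+O(\eta^2)$. Finally, $\av X=0$ gives $\|\omega_i\|=a+O(\eta^2)$, and substituting \eqref{eq:omega} into $\mathcal Q$ yields \eqref{eq:f}. Both eliminations use only the metric of $L^2(p)$, which gives the stated smoothness and equivariance.
\end{proof}

\section{Expansion Near a Diagonal Sign Matrix}\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:flip}]
a) Rearranging \eqref{eq:L} gives
\begin{multline*}
L_0(M)=\frac12\Big(\sum_ia_i-k\Big)^2+\frac c2\sum_i(a_i-1)^2+\sum_ia_i\Big(\frac\pi2-K(\theta_{ii})\Big)\\
+\frac12\sum_{i\ne l}a_ia_l\big(K(t_{il})-1\big)-\sum_{i\ne j}a_i\big(K(\theta_{ij})-1\big).
\end{multline*}
Each summand depends only on the sign classes of its indices. For $i\ne l$, the numbers $\theta_{il}/\eta^2$ and $t_{il}/\eta^2$ are smooth, and $t_{il}=(AA^T)_{il}+O(\eta^4)$.

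Write $\theta_{ii}=\cos\varphi_i$. Then $\sin^2\varphi_i=\sum_{j\ne i}X_{ij}^2$. Since the rows of $X$ are nonzero, $\varphi_i/\eta$ is smooth and positive. Moreover,
\[
K(\cos\varphi)=\sin\varphi+\Big(\frac\pi2-\varphi\Big)\cos\varphi=\frac\pi2-\frac\pi4\varphi^2+O(\varphi^3)
\]
is smooth in $\varphi\ge0$. So all five terms are smooth up to $\eta=0$. Their values there are
\[
\tfrac12z_1^2,\qquad\tfrac c2z_2^2,\qquad\tfrac\pi4\|X\|^2,\qquad\tfrac14\|AA^T-\Id\|^2,\qquad-\tfrac12\|X\|^2 .
\]
Their sum is as stated. The claim about $M|_U$ follows from $a_i=1+O(\eta)$ and $\theta_{ii}=1+O(\eta^2)$.

b) Now $a_i=1+O(\eta^2)$ and $b_i=O(\eta)$. The matrix $\theta$ of unit rows equals $A+O(\eta^2)$ in operator norm. In $B_i$ the teacher term with $j=i$ has norm $\sin\varphi_i=O(\eta)$. Hence, in operator norm,
\[
B_i=P_i(A^TA-\Id)P_i+O(\eta)=A^TA-\Id+O(\eta).
\]
The last step holds because $A^TA-\Id$ is supported on $U$, and the projection of $\theta_i$ onto $U$ is $O(\eta)$.

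Put $T=\xi\theta^T$. The second sum in \eqref{eq:hess} is then $\|T\|^2-\|\xi\|^2+O(\eta)\|\xi\|^2$. Since $t_{il}=O(\eta^2)$ for $i\ne l$, the Cauchy--Schwarz inequality shows that the first sum is
\[
\|\theta^T\xi\|^2+c\|\xi\|^2+(\tr T)^2+\tr(T^2)-2\sum_iT_{ii}^2+O(\eta)\|\xi\|^2 .
\]
Add the two, drop $(\tr T)^2$, and use $T_{ii}=\xi_{ii}+O(\eta)|\xi_i|$. Comparison with \eqref{eq:G2} gives the claim.
\end{proof}

\end{document}
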